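# No short certificate for graph cuts beats the perturbation LP

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Sontag and Vijayaraghavan gave a linear program that bounds the error of every local minimum of $\alpha$-expansion on a given Potts instance. We prove that, in the worst case over each class of perturbation-stable instances, no efficiently checkable certificate improves on it.

Suppose the MAP solution survives every rescaling of the edge weights by factors in $[1/\beta,\gamma]$, with $\gamma\ge2$. Then $\alpha$-expansion is exact from every initialization. If $\beta\ge2$, the program proves this. If $\beta<2$, it proves an objective ratio of $2$ when $\beta\gamma\le4$, and of $\beta(\gamma-2)/(\beta\gamma-\beta-2)$ otherwise. Assuming the Unique Games Conjecture and $\mathsf{NP}\ne\mathsf{coNP}$, no certificate for $\beta<2$ achieves a better ratio or any nontrivial Hamming bound, even given the MAP solution. For $\gamma=2$ the conjecture is not needed.

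We also show that bounding the solutions of *all* perturbations is harder than was claimed. It is $\Sigma_2^p$-complete with three labels. It drops to $\mathsf{NP}$ once the perturbation may be overestimated by a factor of $2$, and stays $\Sigma_2^p$-complete for every smaller factor.

## 1 Introduction

The $\alpha$-expansion algorithm (Boykov et al., 2001) is a standard method for MAP inference in Potts models. In the worst case it stops at a labeling that costs twice the optimum and is wrong at every node. On vision problems it does far better.

Lang et al. (2021) explained this in two steps. They proved that each expansion minimum is a MAP solution after some edge weights are doubled. They then turned this into a linear program, which we call the *perturbation LP*, that bounds the error of all expansion minima at once. On their segmentation instances the bound is close to the truth. On the stereo instance `venus` it allows a Hamming error of 37.5%, while the minimum they display has error below 1%. *If the solutions to perturbations really are close to the MAP solution, can a better certificate prove that graph cuts do well?*

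In this work we answer the question for instances whose solution does not move at all. For each amount of stability we find the guarantee of the perturbation LP, and we prove a matching lower bound against every polynomial-size proof. Hamming error is all or nothing. The LP certifies zero error on $(2,2)$-stable instances, but on $(2-\varepsilon,2)$-stable instances no certificate can always rule out an error of 99%. The best certifiable objective ratio follows an explicit curve between $1$ and $2$.

We then consider the problem the LP was designed to relax: finding the worst solution of any perturbation. Lang et al. (2021, Theorem 4) state that an integer program represents this problem exactly. We give a three-node counterexample, and show that no efficiently constructible integer program works unless the polynomial hierarchy collapses. Their bounds on *expansion minima* are unaffected.

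## 2 Preliminaries

A Potts instance $\theta$ has a graph $G=(V,E)$, $k$ labels, node costs $\theta_u(i)\ge0$ and weights $w_e\ge0$. The local polytope $L(G)$ consists of distributions $z_u$ on labels and $z_{uv}$ on label pairs with matching marginals. Labelings are its integral points. For $z\in L(G)$ put
$$N(z)=\sum_{u,i}\theta_u(i)z_u(i),\qquad d_e(z)=\sum_{i\ne j}z_e(i,j),\qquad \langle\theta,z\rangle=N(z)+\sum_e w_ed_e(z).$$
A MAP solution $x^*$ is a labeling of least objective. The Hamming error of $z$ is $1-\frac1{|V|}\sum_uz_u(x^*(u))$.

Given a labeling $x$, the weight that $z$ newly cuts and the weight that it *heals* are
$$U_x(z)=\sum_{e\text{ not cut by }x}w_ed_e(z),\qquad H_x(z)=\sum_{e\text{ cut by }x}w_e(1-d_e(z)).$$
If the edges not cut by $x$ are scaled by $a$ and the others by $b$, the objective of $z$ exceeds that of $x$ by
$$D_x^{a,b}(z)=N(z)-N(x)+aU_x(z)-bH_x(z).$$

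A $(\beta,\gamma)$-perturbation multiplies each weight by its own factor in $[1/\beta,\gamma]$, where $\beta,\gamma\ge1$. An instance is *$(\beta,\gamma)$-stable* if $x^*$ is the unique MAP solution of every such perturbation. Let $\mathcal S_\gamma(\theta)$ be the set of MAP solutions of $(1,\gamma)$-perturbations. Only the extreme perturbations matter (Lang et al., 2018; 2021):

- $\theta$ is $(\beta,\gamma)$-stable iff $D_{x^*}^{1/\beta,\gamma}(y)>0$ for all labelings $y\ne x^*$.
- $x\in\mathcal S_\gamma(\theta)$ iff $D_x^{\gamma,1}(y)\ge0$ for all labelings $y$.

Our constructions use two conventions. We *forbid* a label at a node by giving it a finite cost that exceeds the total of all non-forbidden costs and all perturbed weights. A *twin* of a node is a new leaf attached to it by a unit edge, with all node costs zero. Twins copy their parent in every MAP solution of every perturbation. Adding them preserves stability, uniqueness of the MAP solution, and planarity. An expansion minimum extends by copying to an expansion minimum of the same cost.

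### 2.1 Expansion and the perturbation LP

An $\alpha$-expansion of $x$ relabels some set of nodes with $\alpha$. We call $x$ an *expansion minimum* if no expansion strictly lowers its objective. For $z\in L(G)$, let $\theta^z$ have the node costs of $\theta$ and the weights $w_e(2-d_e(z))$. Define
$$\mathcal P(\theta)=\Big\{z\in L(G):\ \langle\theta,z\rangle\le\min_{y\in L(G)}\langle\theta^z,y\rangle\Big\}.$$

**Theorem 1** (Lang et al., 2021). *Every expansion minimum lies in $\mathcal S_2(\theta)\cap\mathcal P(\theta)$.*

The perturbation LP maximizes the objective or the Hamming error over $\mathcal P(\theta)$. It is their program (10) with the dual variables eliminated, before any cycle inequalities are added.

### 2.2 Certificates

Call an instance *$(R,\varepsilon)$-bad* if it has an expansion minimum $x$ with $\langle\theta,x\rangle\ge(R-\varepsilon)\langle\theta,x^*\rangle$ and Hamming error at least $1-\varepsilon$.

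An *$(R,\varepsilon)$-certifier* is a polynomial-time verifier that reads $\theta$, its unique MAP solution $x^*$, and a proof of polynomial length. It must reject every proof when $\theta$ is $(R,\varepsilon)$-bad. It may trust that $x^*$ is the unique MAP solution. It *covers* a class of instances if each of them has an accepted proof.

A method that proves an objective ratio below $R-\varepsilon$, or a Hamming error below $1-\varepsilon$, gives such a certifier. The proof need not be easy to find.

## 3 Related work

### 3.1 Perturbation stability

Lang et al. (2018) proved that expansion is exact on $(1,2)$-stable instances and that the local LP is tight on $(2,1)$-stable instances. They also gave a $(1,2)$-stable instance on which that LP is not tight, which limits one particular relaxation. Lang et al. (2019) test stability with integer programs.

The closest lower bounds are those of Makarychev et al. (2014) and Angelidakis et al. (2017) for *robust* algorithms, which must solve an instance or report that it is unstable. There the difficulty is to establish that a solution is optimal. Our certifier is told the optimum, so we must hide a bad local minimum while keeping $x^*$ optimal. We borrow two ideas from these papers: building an instance from two copies of a graph, and modifying a gap instance until it is stable. We know of no earlier lower bound for certifying expansion minima.

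### 3.2 Other certificates for graph cuts

Primal-dual methods (Komodakis et al., 2007) bound the objective of one run. The partial optimality test of Kovtun (2003) constrains every expansion minimum (Shekhovtsov and Hlavac, 2011), so our lower bounds apply to it.

### 3.3 Sensitivity analysis

Chan and Darwiche (2006) and De Bock et al. (2014) study whether a MAP solution survives changes of the parameters. A failure to survive has a short witness, namely a competing labeling. Section 5 asks where the optimum can move, which requires a second quantifier.

## 4 The perturbation LP is an optimal certificate

Define
$$\rho(\beta,\gamma)=\begin{cases}1&\text{if }\beta\ge2\text{ and }\gamma\ge2,\\[2pt] \dfrac{\beta(\gamma-2)}{\beta\gamma-\beta-2}&\text{if }\beta<2\text{ and }\beta\gamma>4,\\[8pt] 2&\text{otherwise.}\end{cases}$$
Theorem 2 gives the guarantee of the LP, and Theorems 3 and 4 match it. The proofs are in Appendices A, B and C.

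**Theorem 2.** *If $\theta$ is $(\beta,\gamma)$-stable, every $z\in\mathcal P(\theta)$ has $\langle\theta,z\rangle\le\rho(\beta,\gamma)\langle\theta,x^*\rangle$. If $\beta,\gamma\ge2$, then $\mathcal P(\theta)=\{x^*\}$.*

For $\gamma<2$ nothing better is true. Join two nodes by a unit edge, and allow the labels $\{0,1\}$ at one and $\{0',1\}$ at the other. Let label $1$ cost $1$ at each node and let the other two be free. This instance is $(\beta,\gamma)$-stable for all $\beta$ and all $\gamma<2$. Yet $(1,1)$ is an expansion minimum with ratio $2$ and Hamming error $1$.

For $\gamma\ge2$, Theorem 1 shows that $x^*$ is the only expansion minimum. Our main result limits how much of this can be certified.

**Theorem 3.** *Assume the Unique Games Conjecture and $\mathsf{NP}\ne\mathsf{coNP}$. For all $1\le\beta<2$, $\gamma\ge2$ and $\varepsilon>0$, there is a $k$ such that no $(\rho(\beta,\gamma),\varepsilon)$-certifier covers the $(\beta,\gamma)$-stable instances with $k$ labels.*

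A proof of the conjecture has been announced (OpenAI, 2026), but we keep it as a hypothesis. It can be dropped at $\gamma=2$, the value used by Lang et al. (2021).

**Theorem 4.** *For every $1\le\beta<2$ there is a $k$ such that the following holds for all $\varepsilon>0$. Given a $k$-label instance and its unique MAP solution, it is NP-hard to distinguish $(2,\varepsilon)$-bad instances from $(\beta,2)$-stable ones. For $\beta=1$, this holds on planar graphs with seven labels.*

So polynomial-time algorithms cannot beat the trivial bounds on these classes unless $\mathsf P=\mathsf{NP}$, and certificates cannot unless $\mathsf{NP}=\mathsf{coNP}$. The table summarizes the worst case over each class and over all $k$. The perturbation LP attains every certifiable bound in it.

| Stability | Is expansion always exact? | Best certifiable ratio | Best certifiable Hamming error |
|---|---|---|---|
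| $\gamma<2$ | no | $2$ | $1$ |
| $\beta<2\le\gamma,\ \beta\gamma\le4$ | yes | $2$ | $1$ |
| $\beta<2,\ \beta\gamma>4$ | yes | $\frac{\beta(\gamma-2)}{\beta\gamma-\beta-2}$ | $1$ |
| $\beta,\gamma\ge2$ | yes | $1$ | $0$ |

The lower bounds carry over to any larger class, including the instances whose perturbed solutions are merely close to $x^*$.

## 5 How hard is it to bound the solutions to perturbations?

Let $R_\gamma(\theta)$ be the largest Hamming error in $\mathcal S_\gamma(\theta)$. According to the proof of Theorem 4 of Lang et al. (2021), their integer program (9) computes $R_2$ and their relaxation (10) bounds it from above. That proof uses tightness of the local LP on $\theta^x$ for every $x\in\mathcal S_2(\theta)$. Tightness was established only for expansion minima, and the extension is false.

**Proposition 1.** *There is a three-node instance with $R_2(\theta)=1$ on which the maximum Hamming error over $\mathcal P(\theta)$ is less than $1$.*

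*Proof.* We reweight the triangle of Kleinberg and Tardos (2002). Take nodes $u,v,t$ with costs $(0,0,30)$, $(30,1,0)$, $(0,30,0)$, and weights $w_{uv}=6$, $w_{vt}=8$, $w_{tu}=10$. A labeling that avoids the cost $30$ leaves at most one edge uncut. So $x^*=(1,3,1)$ is the unique MAP solution, with cost $14$. When $w_{uv}$ is doubled, $(2,2,3)$ is optimal, with cost $19$. Hence $R_2=1$.

Let $z\in L(G)$ have Hamming error $1$, and let $\mu$ be its total mass on labels of cost $30$. Then $d_{vt}(z),d_{tu}(z)\ge1-\mu$, so $\langle\theta,z\rangle\ge18+12\mu$. Let $y\in L(G)$ be uniform on the two cheap labels of each node, with $d_e(y)=1/2$ on each edge. Then
$$\langle\theta^z,y\rangle\le\tfrac12+\tfrac12\big(12+18(1+\mu)\big)=15.5+9\mu<\langle\theta,z\rangle.$$
Thus $z\notin\mathcal P(\theta)$. Since $\mathcal P(\theta)$ is compact, the claim follows. ∎

There is a simple repair. Let $\mathcal T_\lambda(\theta)$ be the set of labelings $x$ with $D_x^{\lambda,1}\ge0$ on all of $L(G)$. Program (9) describes $\mathcal T_2$. Replacing its weights by $w_e(\lambda-(\lambda-1)d_e(x))$ makes it describe $\mathcal T_\lambda$. Lemma 1 in Appendix A gives
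$$\mathcal S_\gamma(\theta)\subseteq\mathcal T_{2\gamma}(\theta)\subseteq\mathcal S_{2\gamma}(\theta).\tag{1}$$
So an integer program computes a number between $R_\gamma$ and $R_{2\gamma}$. The next theorem shows that this factor of $2$ is the best possible.

**Theorem 5.** *Fix rationals $1<\gamma\le\gamma'$ and $0<\varepsilon<1/2$. Given a three-label instance and its unique MAP solution, consider the problem of distinguishing $R_\gamma\ge1-\varepsilon$ from $R_{\gamma'}\le\varepsilon$. It is $\Sigma_2^p$-complete if $\gamma'<2\gamma$, and NP-complete if $\gamma'\ge2\gamma$.*

*Proof.* The first case says that some distant $x$ has $D_x^{\gamma,1}(y)\ge0$ for all labelings $y$. This is a $\Sigma_2^p$ condition. If $\gamma'\ge2\gamma$, then by (1) a distant $x\in\mathcal T_{2\gamma}$ exists in the first case and not in the second. Membership in $\mathcal T_{2\gamma}$ is checked by one LP, so the problem is in NP. Both hardness claims are proved in Appendix D. ∎

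Integer programming is in NP. Hence, unless $\mathsf{NP}=\Sigma_2^p$, no integer program constructible in polynomial time always has its value between $R_2$ and $R_{\gamma'}$ for a fixed $\gamma'\in[2,4)$.

## 6 Conclusion

On every stability class, the perturbation LP already gives the best worst-case certificate for graph cuts, under the stated assumptions. Cycle inequalities can help on individual instances, but cannot improve these guarantees.

Stability under doubling the weights makes expansion exact. To guarantee a short proof of exactness, one also needs stability under halving them. A learning procedure that aims for certifiable inference should therefore encourage both. The best ratio for a fixed small number of labels remains open when $\gamma>2$.

## Appendix A. Proof of Theorem 2

The following is the rounding argument of Lang et al. (2018; 2021), which derives from Angelidakis et al. (2017).

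**Lemma 1.** *Let $a,b>0$. If $D_x^{a,b}(y)\ge0$ for all labelings $y$, then $D_x^{2a,b}(z)\ge0$ for all $z\in L(G)$. If the hypothesis is strict for $y\ne x$, the conclusion is strict for $z\ne x$.*

*Proof.* For a label $\alpha$ and $\tau\in(0,1)$, obtain $y^{\alpha,\tau}$ from $x$ by giving label $\alpha$ to each $u$ with $z_u(\alpha)>\tau$. Sum over $\alpha$ and integrate over $\tau$.

- The changes in node cost total $N(z)-N(x)$.
- An edge $uv$ not cut by $x$ is cut with total measure at most $\sum_\alpha|z_u(\alpha)-z_v(\alpha)|\le2d_{uv}(z)$.
- An edge $uv$ cut by $x$ is healed with total measure at least $\sum_\alpha\min(z_u(\alpha),z_v(\alpha))\ge1-d_{uv}(z)$.

Therefore $\sum_\alpha\int_0^1D_x^{a,b}(y^{\alpha,\tau})\,d\tau\le D_x^{2a,b}(z)$. If $z\ne x$, then $y^{\alpha,\tau}\ne x$ on a set of positive measure. ∎

*Proof of Theorem 2.* Let $z\in\mathcal P(\theta)$ with $z\ne x^*$. Write $U=U_{x^*}(z)$, $H=H_{x^*}(z)$, $N^*=N(x^*)$, $\Delta=N(z)-N^*$ and $t=2/\beta$. Note that $N^*+H\le\langle\theta,x^*\rangle$.

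Taking $y=x^*$ in the definition of $\mathcal P(\theta)$ gives
$$\langle\theta,z\rangle\le\langle\theta,x^*\rangle+H,\qquad\text{that is,}\qquad\Delta+U-2H\le0.\tag{2}$$
This proves the ratio $2$ in all cases. Stability and Lemma 1 give
$$\Delta+tU-\gamma H>0.\tag{3}$$
If $\beta,\gamma\ge2$, then (3) contradicts (2). So $\mathcal P(\theta)=\{x^*\}$, as $x^*\in\mathcal P(\theta)$ by Theorem 1.

Now let $t>1$ and $\gamma>2t$. Subtracting (2) from (3) gives $(t-1)U\ge(\gamma-2)H$. Also $U\le2H+N^*$, by (2) and $\Delta\ge-N^*$. Hence
$$(\gamma-1-t)H\le(t-1)(N^*+H)\le(t-1)\langle\theta,x^*\rangle.$$
By (2), the ratio is at most $1+\frac{t-1}{\gamma-1-t}=\rho(\beta,\gamma)$. ∎

## Appendix B. Proof of Theorem 3

We use two published facts.

**Rounding** (Kleinberg and Tardos, 2002). For every Potts instance and every $z\in L(G)$, some labeling costs at most $2\langle\theta,z\rangle$.

**Hardness** (Manokaran et al., 2008, applied to the $2-2/k$ integrality gap of Kleinberg and Tardos; see also Ene et al., 2013). Assume the Unique Games Conjecture. For each $\delta>0$ there is a $k$ such that, given a $k$-label Potts instance $\phi$ and $c>0$, it is NP-hard to distinguish $\mathrm{OPT}(\phi)\le c$ from $\mathrm{OPT}(\phi)\ge(2-\delta)c$.

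Call these cases *low* and *high*. We may assume that all node costs of $\phi$ are positive, by adding $\delta c/|V|$ to each and adjusting $c$ and $\delta$.

The plan is to take two copies of $\phi$ and give each a new default label, priced by the LP solution of $\phi$. The default labeling will always be the MAP solution. It will be stable when $\phi$ is high. When $\phi$ is low, the two copies can hold each other in a distant local minimum.

### B.1 Parameters

Let $t=2/\beta>1$. Put $h_0=1$ if $\gamma\le2t$, and $h_0=2(t-1)/(\gamma-2)$ otherwise. Then $\rho(\beta,\gamma)=2/(2-h_0)$, and $1+(\gamma/2-1)h<t$ for all $0<h<h_0$.

Choose a rational $h<h_0$ close to $h_0$, and then a small rational $\kappa>0$. Setting $r=1-h+\kappa$, we can ensure
$$r+\frac h2<1,\qquad r+\frac{\gamma h}2<t,\qquad\frac2{2r+h}>\rho(\beta,\gamma)-\varepsilon.$$
Finally choose a rational $\eta\in(0,1)$ so small that, with $\zeta=\eta+2\eta/\kappa$,
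$$r+\frac{\gamma h}2\le\frac{2-\eta}\beta,\qquad\frac{2(1-\zeta)}{2r+h}\ge\rho(\beta,\gamma)-\varepsilon,\qquad\frac{1-\zeta}{1+\eta}\ge1-\varepsilon.\tag{4}$$
We apply the hardness fact with $\delta=\eta^2$.

### B.2 Sharing the LP cost

Let $z^\circ$ be an optimal solution of the local LP for $\phi$, with value $\Lambda$. If $\Lambda>c$, then $\phi$ is high. If $2\Lambda<(2-\delta)c$, then $\phi$ is low. Otherwise rescale so that $\Lambda=1$. Then $\mathrm{OPT}(\phi)\le1+\delta$ in the low case and $\mathrm{OPT}(\phi)\ge2-\delta$ in the high case.

Give node $u$ the share
$$s_u=\sum_i\phi_u(i)z^\circ_u(i)+\tfrac12\sum_{e\ni u}w_ed_e(z^\circ).$$
Write $s(T)=\sum_{u\in T}s_u$. Then $s(V)=1$, and $z^\circ$ costs at most $s(T)$ on the subgraph induced by $T$.

A *partial labeling* is a map $y:V\to[k]\cup\{0\}$. Its support is $S(y)=\{u:y(u)\ne0\}$, and its cost is
$$C(y)=\sum_{u\in S(y)}\phi_u(y(u))+\sum_{uv\in E}w_{uv}[y(u)\ne y(v)].$$
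This cost includes every edge leaving the support. It is positive when $y\ne0$.

**Lemma 2.** *Every partial labeling with support $S$ has $C(y)\ge s(S)$. If $\phi$ is high, then also $C(y)\ge2s(S)-\delta$.*

*Proof.* Use $y$ on $S$ and $z^\circ$ outside $S$. This point of $L(G)$ costs at most $C(y)+1-s(S)$ and at least $\Lambda=1$, which proves the first claim.

For the second, use $y$ on $S$ and a rounding of $z^\circ$ on the subgraph induced by $V\setminus S$. This labeling costs at most $C(y)+2(1-s(S))$ and at least $2-\delta$. ∎

Stability must also hold against very small changes of the labeling, so we have to remove the additive $\delta$.

**Lemma 3.** *If $\phi$ is high, there is a set $P$ with $s(P)\le\eta$ such that $C(y)>(2-\eta)\,s(S(y)\setminus P)$ for all $y\ne0$.*

*Proof.* Call $y$ *cheap* if $C(y)\le(2-\eta)s(S(y))$. The zero labeling is cheap. Let $y^\circ$ be a cheap partial labeling whose support $P$ is inclusion-maximal. Lemma 2 gives $\eta s(P)\le\delta$, so $s(P)\le\eta$.

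Let $y\ne0$. If $S(y)\subseteq P$, the claim is just $C(y)>0$. Otherwise let $y'$ equal $y^\circ$ on $P$ and $y$ elsewhere. An edge cut by $y'$ is cut by $y^\circ$ if it meets $P$, and by $y$ if it does not. So $C(y')\le C(y^\circ)+C(y)$.

By maximality $y'$ is not cheap, so $C(y')>(2-\eta)\big(s(P)+s(S(y)\setminus P)\big)$. Subtracting $C(y^\circ)\le(2-\eta)s(P)$ finishes the proof. ∎

We do not need to compute $P$, because it can be guessed along with the certificate.

### B.3 The instance

Let $P$ be *any* set with $s(P)\le\eta$. Put $\sigma_u=0$ on $P$ and $\sigma_u=s_u$ elsewhere. The instance $\theta_P$ is built as follows.

- Take two copies of $\phi$ and add two labels, $0_1$ and $0_2$.
- In copy $j$, label $0_j$ costs $r\sigma_u$ at node $u$, and the other new label is forbidden.
- Join the two copies of each node $u$ by an edge of weight $h\sigma_u$.

An allowed labeling is a pair $(y_1,y_2)$ of partial labelings. Let $x^*=(0,0)$. It cuts exactly the joining edges and costs $(2r+h)\sigma(V)\le2r+h$.

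A joining edge can be healed only at a node of $S(y_1)\cap S(y_2)$. So for $0<a\le1$ and $b>0$,
$$D_{x^*}^{a,b}(y_1,y_2)\ge\sum_{j=1}^2\Big[aC(y_j)-\Big(r+\frac{bh}2\Big)\sigma(S(y_j))\Big].\tag{5}$$

**Lemma 4.**
1. *For every $P$, $x^*$ is the unique MAP solution of $\theta_P$.*
2. *If $\phi$ is high, then $\theta_P$ is $(\beta,\gamma)$-stable for some $P$.*
3. *If $\phi$ is low, then for every $P$ there is an expansion minimum $(y,y)$ with $s(S(y))\ge1-\zeta$.*

*Proof.* For part 1, take $a=b=1$ in (5). By Lemma 2, each summand is at least $(1-r-h/2)C(y_j)$, which is positive unless $y_j=0$.

For part 2, take $P$ from Lemma 3 and $(a,b)=(1/\beta,\gamma)$. By (4), each summand with $y_j\ne0$ is positive.

For part 3, write $Z(y)=V\setminus S(y)$, and let $y$ minimize
$$\Phi(y)=C(y)+(r+h)\sigma(Z(y)).$$
Comparing with an optimal labeling of $\phi$ gives $\Phi(y)\le1+\delta$. Lemma 2 and $r+h=1+\kappa$ give
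$$\Phi(y)\ge\sigma(V)+\kappa\sigma(Z(y))\ge1-\eta+\kappa\sigma(Z(y)).$$
Hence $\sigma(Z(y))\le2\eta/\kappa$, and so $s(Z(y))\le\zeta$.

Any pair $(y_1,y_2)$ cuts the joining edges at $Z(y_1)\cup Z(y_2)$. Its cost is therefore at least
$$\Phi(y_1)+\Phi(y_2)-h\,\sigma\big(Z(y_1)\cap Z(y_2)\big),\tag{6}$$
with equality when $y_1=y_2$.

Let $(y_1,y_2)$ be an allowed expansion of $(y,y)$. The copies have different default labels, so the move adds default nodes to at most one copy. Thus $Z(y_1)\cap Z(y_2)\subseteq Z(y)$. By minimality of $y$, (6) is at least $2\Phi(y)-h\sigma(Z(y))$, which is the cost of $(y,y)$. ∎

### B.4 Completing the proof

The minimum in part 3 costs at least $2C(y)\ge2(1-\zeta)$. By (4), its ratio is at least $\rho(\beta,\gamma)-\varepsilon$.

Let $K=\lceil|V|/\eta\rceil$, and attach $\lfloor Ks_u\rfloor$ twins to each copy of each node $u$. Each copy now has at most $|V|+K$ nodes. The minimum differs from $x^*$ on at least $K(1-\zeta)$ of them. By (4), its Hamming error is at least $1-\varepsilon$. So when $\phi$ is low, every $\theta_P$ is $(\rho(\beta,\gamma),\varepsilon)$-bad.

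Suppose a certifier covers the $(\beta,\gamma)$-stable instances with $k+2$ labels. Given $\phi$, first settle the cases decided by $\Lambda$. Then guess a set $P$ with $s(P)\le\eta$ and a proof, and run the certifier on $(\theta_P,x^*)$. This is a valid input by part 1. Some guess is accepted when $\phi$ is high, and none is accepted when $\phi$ is low. This puts a coNP-hard problem in NP. ∎

## Appendix C. Proof of Theorem 4

### C.1 The starting problem

A *conflict system* has a set $X$ of $n$ variables, a list $A_v$ of labels for each variable, and a graph $Q$ on $X$. It also has a set of conflicts $\{(u,i),(v,j)\}$, with $uv\in Q$, $i\in A_u$ and $j\in A_v$. Variables adjacent in $Q$ must have disjoint lists. For $S\subseteq X$, let $e(S)$ count the edges of $Q$ meeting $S$, and let $\operatorname{vol}(S)$ be the sum of the degrees in $S$.

**Lemma 5.** *For $1\le\beta<2$ and a constant number of labels, it is NP-hard to distinguish the following cases.*

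- *(Yes) All of $X$ has a conflict-free assignment.*
- *(No) Every nonempty $S$ that has a conflict-free assignment satisfies $e(S)>\beta\operatorname{vol}(S)/2$.*

*For $\beta=1$, this holds with five labels and planar $Q$.*

*Proof.* For $\beta=1$, take a planar 3SAT formula (Lichtenstein, 1982). Let $Q$ be its incidence graph, which we may assume connected. A clause picks one of its literals using labels in $\{1,2,3\}$, and a Boolean variable picks a value using $\{4,5\}$. A picked literal conflicts with the value that falsifies it. If the formula is unsatisfiable, then $S\ne X$. So some edge leaves $S$, and $e(S)>\operatorname{vol}(S)/2$.

For general $\beta$, fix $0<\xi<1-\beta/2$. For binary constraint systems with suitable constant alphabet size and degree, it is NP-hard to distinguish satisfiable instances from those of value at most $\xi$ (Arora et al., 1998; Raz, 1998; Feige, 1998). Let $X$ be the set of constraints. The list of a constraint encodes its satisfying assignments, and assignments that disagree on a shared variable conflict.

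Color $X$ with a constant number $q\ge2$ of colors, so that constraints sharing a variable get different colors. Take $q$ disjoint copies with the colors cyclically shifted, so that the color classes have equal size. Give each color its own block of labels. Let $Q$ be the complete $q$-partite graph, which has degree $d\ge n/2$. In the No case $|S|\le\xi n$, so
$$e(S)\ge d|S|-|S|^2/2\ge(1-\xi)\operatorname{vol}(S)>\beta\operatorname{vol}(S)/2.\qquad∎$$

### C.2 The Potts instance

Add two labels, $0$ and $0'$. Each variable $v$ becomes a node with allowed labels $\{0\}\cup A_v$, where $0$ costs $\deg_Q(v)/2$. The edges of $Q$ have weight $1$.

We also add *helper* nodes. To *link* a variable $v$ to a helper $p$ with weight $\omega$, let $A$ be the set of labels allowed at both. Add an edge $vp$ of weight $\omega$, and add $\omega$ to the cost of each label of $A$ at both ends. With $W=|E(Q)|+1$, the helpers are as follows.

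- Each conflict $\{(u,i),(v,j)\}$ has a helper with allowed labels $\{0',i,j\}$. It is linked to $u$ and to $v$ with weight $W$.
- Each variable $v$ has a helper with allowed labels $\{0'\}\cup A_v$. It is linked to $v$ with a weight $W_0\ge W$, chosen below.

The graph is planar if $Q$ is. Let $x^*$ give label $0$ to the variables and $0'$ to the helpers. For an allowed labeling $y$, let $S$ be the set of variables not labeled $0$. Since adjacent lists are disjoint,
$$D_{x^*}^{a,b}(y)=a\,e(S)-\frac{\operatorname{vol}(S)}2+\sum_{\text{links}}\omega\big([y(v)\in A]+[y(p)\in A]-b[y(v)=y(p)]\big).\tag{7}$$
Link terms are nonnegative for $b\le2$, and $\operatorname{vol}(S)/2<W$.

**The labeling $x^*$ is the unique MAP solution.** If $y\ne x^*$, some link has an end labeled in its set $A$. For $b=1$ that link contributes at least $W$, so $D_{x^*}^{1,1}(y)>0$.

**The No case is $(\beta,2)$-stable.** Call a link *quiet* if its ends agree, or if neither end is labeled in $A$. For $b=2$, a link that is not quiet contributes at least $W$, which makes (7) positive.

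Suppose instead that all links are quiet and $y\ne x^*$. Then $S\ne\emptyset$. The assignment on $S$ is conflict-free, since a helper cannot take both $i$ and $j$. So (7) equals $e(S)/\beta-\operatorname{vol}(S)/2$, which is positive.

**The Yes case is bad.** Let $x$ give the variables a conflict-free assignment, and label the helpers so that all links are quiet.

Counting its node costs, a link costs $\omega$ if neither end is labeled in $A$. Otherwise it costs at least $2\omega$, with equality when its ends agree. So an expansion can lower the cost of a quiet link only by moving both ends out of $A$. Both ends would then take the same label, which would lie in $A$. Hence no link gets cheaper.

Edges of $Q$ can be healed only by a $0$-expansion. Moving a set $T$ to label $0$ heals at most $\operatorname{vol}(T)/2$ edges and adds $\operatorname{vol}(T)/2$ in node costs. So $x$ is an expansion minimum.

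Finally, $\langle\theta,x\rangle\ge2nW_0$ and $\langle\theta,x^*\rangle=nW_0+K$, where $K$ does not depend on $W_0$. Taking $W_0\ge2K/\varepsilon$ gives a ratio of at least $2-\varepsilon$. Attaching enough twins to one variable gives Hamming error at least $1-\varepsilon$. ∎

## Appendix D. Hardness in Theorem 5

### D.1 The starting problem

Let $\gamma'<2\gamma$. We use a theorem of Ko and Lin (1994); see also Haviv et al. (2007). There is a rational $\delta\in(0,1)$ such that, for a 3-CNF formula $\psi(s,y)$ with $m$ clauses, it is $\Sigma_2^p$-hard to distinguish these cases:

- (A) For some $s$, every $y$ satisfies at most $(1-\delta)m$ clauses.
- (B) For every $s$, some $y$ satisfies all clauses.

Fix $\ell$ with $2\gamma\gamma'(1-\delta)^\ell<2\gamma-\gamma'$. We amplify the gap as in Feige et al. (1996). An *item* is an $\ell$-tuple of clauses with one literal chosen from each, no two of them opposite. We add a new variable $s_0$ and put the literal $s_0$ in every item. Distinct items *clash* if they have the same tuple or contain opposite literals. An item is *live* under $s$ if all its $s$-literals are true.

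Let $I$ be the set of items, and take $s_0$ to be true. In case (A), for some $s$, every clash-free set of live items has size at most $(1-\delta)^\ell m^\ell$. In case (B), every $s$ has such a set of size $m^\ell$. Put
$$F=\gamma(1-\delta)^\ell m^\ell,\qquad W=10\gamma'(|I|+F).$$

### D.2 The Potts instance

Each node below has two allowed labels, called *home* and *away*. The name of a node also denotes the indicator that it is away. There are nodes $p_i,q_i,r_i$ for each item $i$, and a *selector* for each variable $s_j$.

| Node | $p_i$ | $q_i$ | $r_i$ | $g$ | $h$ | $o$ | $s_j$ |
|---|---|---|---|---|---|---|---|
| Home | 1 | 1 | 2 | 3 | 1 | 1 | 1 (true) |
| Away | 2 | 3 | 3 | 2 | 3 | 2 | 2 (false) |

The objective has four parts.

1. *Arcs.* An arc $u\to v$ is an edge of weight $W$ together with an added cost $W$ on the away label of $u$. We include $q_i\to r_i$, $r_i\to h$, $p_i\to g$ and $g\to o$. Each of these costs $W+Wu(1-v)$. For each ordered pair of clashing items we include $p_i\to r_j$, which costs $W+Wp_ir_j$.

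2. *Pins.* These are edges of weight $W$. Join $s_j$ to $r_i$ if item $i$ contains the literal $s_j$, and to $q_i$ if it contains $\neg s_j$. Such an edge is always cut when the literal is true. When the literal is false, it costs $Wr_i$ or $Wq_i$, respectively. Also join $s_0$ to $g$. This edge is always cut when $s_0$ is true, and costs $W(1-g)$ otherwise.

3. *Light terms.* Join $p_i$ to $q_i$ with weight $1$, and charge $\gamma$ for the home label of each. Join $h$ to $o$ with weight $2F$. Charge $F$ if $h$ is away and $F$ if $o$ is home.

4. *Selector terms.* Join each selector, with weight $B$, to a node whose only allowed label is $1$. Charge the selector $(1+\gamma)B/2$ for label $1$. Choose $B$ so that $(\gamma-1)B/2$ exceeds the total weight of the pins.

When the pins are unperturbed, a selector is false in every MAP solution if its edge has weight $B$, and true if that edge has weight $\gamma B$.

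Fix the selectors and scale the edges $p_iq_i$ by $a$. Up to a constant, the objective is
$$\sum_i\big(a[p_i\vee q_i]-\gamma p_i-\gamma q_i\big)+F\big(2[h\vee o]+h-o\big)+W\nu.\tag{8}$$
Here $\nu$ counts the *violations*, meaning the nonconstant arc and pin terms above that are nonzero. For $a\in\{1,\gamma\}$, the other terms vary by less than $W$. So a minimizer has no violations whenever that is possible.

**The MAP solution.** Without perturbation, all selectors are false. Having no violations then means $g=o=1$ and $q_i=r_i=0$ for all $i$. The unique best completion has $h=0$ and all $p_i=1$. This determines $x^*$, in which $o$ is away.

**In case (A), $o$ is home in some member of $\mathcal S_\gamma$.** Scale the selector edges to force the assignment $s$ from (A), with $s_0$ true. Take $a=\gamma$, so that the first sum in (8) is $-\gamma|J|$, where $J=\{i:p_i=q_i=1\}$. Keeping all non-selectors home has no violations and has value $0$.

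Consider any other labeling without violations. If $J=\emptyset$, its value is nonnegative. Otherwise $r_i=1$ on $J$, so $J$ is clash-free and live, and $h=o=1$. The value is then $2F-\gamma|J|\ge F$. Hence keeping all non-selectors home is optimal.

**In case (B), $o$ is away in every member of $\mathcal S_{\gamma'}$.** Let $x$ be optimal for some $(1,\gamma')$-perturbation, and suppose $o$ is home. Healing an arc or a pin saves at least $W$, and cutting $ho$ costs at most $2\gamma'F$. We rule out the following possibilities in order, each by a strictly improving move.

1. *$g$ is away.* Moving $o$ away heals $go$.
2. *$h$ is away.* Moving $o$ away saves $F$ and cuts no new edge.
3. *$s_0$ or some $p_i$ is away.* Move $g$ and $o$ away. This adds $W$ to the node cost of $g$ and heals two edges of weight at least $W$.
4. *Some $r_i$ is away.* Moving $h$ away heals $r_ih$ at a cost of at most $F+2\gamma'F$.
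5. *Some $q_i$ is away.* All its edges are cut, so moving it home saves at least $W-\gamma$.

So $s_0$ is true and all non-selectors are home. Take a clash-free set $J$ of $m^\ell$ items that are live under the selector values of $x$. Move $g$, $h$, $o$ and all $p_i,q_i,r_i$ with $i\in J$ away.

Every arc leaving a moved node is healed, which repays its added node cost. No pin is newly cut, because the items are live. The charges $F$ at $h$ and $o$ cancel. The only newly cut edges are $ho$ and the edges $p_iq_i$ with $i\in J$. The objective therefore changes by at most
$$(\gamma'-2\gamma)m^\ell+2\gamma'F<0,$$
which contradicts the optimality of $x$.

Attach twins to $o$ until they form at least a $1-\varepsilon$ fraction of the nodes. Then $R_\gamma\ge1-\varepsilon$ in case (A), and $R_{\gamma'}\le\varepsilon$ in case (B). This proves $\Sigma_2^p$-hardness.

### D.3 NP-hardness for every $\gamma'\ge\gamma$

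Start from a 3-CNF formula in the variables $s$. Make one item per clause, consisting of $s_0$ and the negations of the clause's literals, with no clashes. When $s_0$ is true, an item is live exactly when its clause is false. Use the same instance without the nodes $p_i$, with $F=1$, and with cost $2\gamma'+2$ on the home label of each $q_i$.

As before, the unique MAP solution has all selectors false, $g=o=1$, and the other nodes home.

If the formula is satisfiable, force a satisfying assignment with $s_0$ true. No item is live, so every labeling without violations has all $q_i=0$. Keeping all non-selectors home is therefore optimal.

If the formula is unsatisfiable, suppose $o$ is home in an optimum of some $(1,\gamma')$-perturbation. Steps 1–5 still apply, with a saving of $W-2\gamma'-2$ in step 5. Some item $i$ is live. Moving $q_i$, $r_i$ and $h$ away changes the objective by at most $-(2\gamma'+2)+2\gamma'+1<0$, a contradiction. Attaching twins to $o$ completes the proof. ∎
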